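# Optimist or Pessimist? Symmetry Breaking in Q-Learning Fits to a Bayesian Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Godara (2025) observed that asymmetric Q-learning, fitted to a Bayesian agent in a two-armed Bernoulli bandit, reports biases that the agent does not have. We ask whether the fit at least inherits the agent's symmetry between successes and failures, and prove that it need not. For a softmax Bayesian agent with inverse temperature $\beta_0$, unequal arms and a bounded parameter range, we reduce the maximum-likelihood fit to one session of $T\to\infty$ trials to an explicit minimization. Take counterfactual feedback and reward rates $(p_1,1-p_1)$ with $0.5<p_1\le0.788$. A model with one learning rate for successes and one for failures then declares the agent an optimist or a pessimist, each with probability tending to $1/2$. This holds for every $\beta_0>0$, and it can fail at $p_1=0.8$. As $p_1\downarrow1/2$ we solve the full four-rate model: the ratio of positive to negative rates tends to $3+2\sqrt2$ or to its inverse, and the confirmation index tends to $\min(1,\beta_0/4)$. Without counterfactual feedback, for nearly equal arms and $\beta_0\ge4$, the fitted positivity bias turns into a negativity bias when the mean reward rate crosses $1/2+1/\beta_0$.

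## 1 Introduction

In a two-armed Bernoulli bandit (TABB), a subject repeatedly chooses between two arms that pay 0 or 1 with unknown probabilities. In tasks with counterfactual information, the outcome of the unchosen arm is shown as well. Learning biases are commonly measured by fitting the update rule

$$Q_{i,t+1}=Q_{i,t}+\alpha_{i,t}\,(r_{i,t}-Q_{i,t}),\qquad Q_{i,0}=\tfrac12, \tag{1}$$

to the subject's choices (Palminteri et al., 2017). The rate $\alpha_{i,t}$ is one entry of a constant vector $\alpha=(\alpha^c_+,\alpha^c_-,\alpha^u_+,\alpha^u_-)$. The entry depends on whether arm $i$ was chosen ($c$) or unchosen ($u$), and on whether it paid 1 ($+$) or 0 ($-$).

A fit shows *positivity bias* if $\alpha^c_+>\alpha^c_-$, and *confirmation bias* if also $\alpha^u_->\alpha^u_+$. Two useful summaries are the valence ratio and the confirmation index,

$$\rho=\frac{\alpha^c_++\alpha^u_+}{\alpha^c_-+\alpha^u_-},\qquad C=\frac{\alpha^c_+-\alpha^c_--\alpha^u_++\alpha^u_-}{\alpha^c_++\alpha^c_-+\alpha^u_++\alpha^u_-}.$$

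We call a learner an *optimist* if $\rho>1$ and a *pessimist* if $\rho<1$.

Fitted asymmetries can be artifacts. They can arise from choice autocorrelation (Katahira, 2018), and they depend on the assumed initial values (Sun, Ni and Li, 2022). Godara (2025) found by simulation that they also arise from exact Bayesian inference. Using a moment approximation for equal arms, that paper argued that confirmation bias and decreasing learning rates both reduce action switching. It did not determine which parameters the fit returns.

One restriction on these parameters looks inevitable. With counterfactual information, a Bayesian agent treats a success of one arm exactly like a failure of the other. If the reward rates sum to one, the task has this symmetry too. The symmetry preserves $C$ and sends $\rho$ to $1/\rho$. One might therefore expect that enough data would drive the fitted $\rho$ to 1, so that a stable deviation would reveal a real trait of the subject. Is that so?

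In this paper we show that, in an explicit range of tasks, it is not. We first describe the symmetry and state the main results. We then compute the long-session limit of the likelihood and minimize it. Finally, we treat tasks without counterfactual information and draw some consequences for experiments.

## Bayesian agents and their mirror images

### The agent and the fit

The rewards $r_{i,t}$ are independent Bernoulli variables with means $0<p_2<p_1<1$, and $\delta=p_1-p_2$. We write $c_t=+1$ or $c_t=-1$ for a choice of arm 1 or arm 2 in trial $t=0,\dots,T-1$. Let $\sigma(y)=1/(1+e^{-y})$.

The Bayesian agent has independent uniform priors. After $S_i$ successes in $N_i$ observations of arm $i$, its posterior mean is $p^s_i=(S_i+1)/(N_i+2)$. It chooses arm 1 with probability $\sigma(\ell_t)$, where

$$\ell_t=\beta_0\,(p^s_{1,t}-p^s_{2,t}),\qquad 0<\beta_0<\infty .$$

The experimenter runs Eq. 1 on the recorded session and predicts arm 1 with probability $\sigma(y_t)$, where $y_t=\beta(Q_{1,t}-Q_{2,t})$. The likelihood is maximized over $\alpha\in[0,1]^4$ and $\beta\in[0,B]$. **Throughout, $B>2\beta_0$ is a fixed bound.** We consider five models.

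| Model | Constraint |
|---|---|
| Full | none |
| Valence | $\alpha^c_+=\alpha^u_+$ and $\alpha^c_-=\alpha^u_-$ |
| Conf. | $\alpha^c_+=\alpha^u_-$ and $\alpha^c_-=\alpha^u_+$ |
| Const. | all four rates equal |
| Factual (no counterfactual information) | $\alpha^u_\pm=0$ |

Write $\alpha=ha$, where $h\ge0$ and the nonnegative entries of $a$ sum to one. We call $a$ the *shape*. It determines $\rho$ and $C$, and each model is a closed set of shapes. Hats denote fitted values.

### The mirror symmetry

Suppose that counterfactual information is given and $p_1+p_2=1$. The mirror image of a session is obtained by applying

$$(c_t,r_{1,t},r_{2,t})\mapsto(c_t,\,1-r_{2,t},\,1-r_{1,t}).$$

This preserves the law of the rewards. It also preserves $\ell_t=\beta_0(S_1-S_2)/(t+2)$, and hence the law of the whole session.

Let $\mathcal M\alpha=(\alpha^u_-,\alpha^u_+,\alpha^c_-,\alpha^c_+)$. Running Eq. 1 with rates $\mathcal M\alpha$ on the mirrored session gives the values $(1-Q_2,1-Q_1)$, so the likelihood is unchanged. We break ties between maximizers symmetrically. For example, a fair coin can decide whether to fit the session directly or to fit its mirror image and apply $\mathcal M$. In the Full and Valence models it follows that

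$$\hat a\ \text{ and }\ \mathcal M\hat a\ \text{ have the same distribution.} \tag{2}$$

The shapes fixed by $\mathcal M$ are exactly those of the Conf. model.

### Mapping Bayes-optimal behavior to constant learning rates

With counterfactual information, the Bayes-optimal policy chooses the arm with more successes. Its posterior means follow Eq. 1 with the decreasing rate $1/(t+3)$ (Godara, 2025). Its choices, however, can also be produced by constant rates.

**Proposition.** *With counterfactual information, $Q_1-Q_2$ has the same sign as $S_1-S_2$ after every history, zero included, if and only if $\alpha=(b,0,b,0)$ or $\alpha=(0,b,0,b)$ with $0<b<1$.*

*Proof.* In the first case $1-Q_i=\frac12(1-b)^{S_i}$, and in the second $Q_i=\frac12(1-b)^{t-S_i}$. Both make $Q_i$ strictly increasing in $S_i$.

Conversely, first-trial rewards $(1,1)$ and $(0,0)$ force $\alpha^c_\pm=\alpha^u_\pm=:\alpha_\pm$. After rewards $(1,0),(0,1)$ we have $Q_1-Q_2=-\alpha_+\alpha_-$, so one of the rates vanishes. The other cannot be 0. If it were 1, a tie would wrongly result from $(1,1),(1,0)$ or from $(0,0),(1,0)$. ∎

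So the only constant-rate learners that rank the arms exactly as a Bayesian does are extreme optimists and their mirror images. Our main results show a similar split in the fit to a softmax agent.

**Theorem 1 (symmetry breaking).** *Let counterfactual information be given and $p_1+p_2=1$. Suppose that either*

*(a) the Valence model is fitted and $p_1/p_2<2+\sqrt3$, or*

*(b) the Full model is fitted and $e^{\beta_0\delta}\,p_1/p_2<2+\sqrt3$.*

*Then, for some $\varepsilon>0$, $\mathbb P(|\hat a-\mathcal M\hat a|>\varepsilon)\to1$ as $T\to\infty$. In particular, $\hat a$ does not converge in probability to any constant. In case (a), for small enough $\varepsilon>0$,*

$$\mathbb P(\hat\rho>1+\varepsilon)\to\tfrac12,\qquad \mathbb P\big(\hat\rho<(1+\varepsilon)^{-1}\big)\to\tfrac12 .$$

*The constant $2+\sqrt3\approx3.73$ in (a) cannot be raised above 4. If $p_1=0.8$, $B=3\beta_0$ and $\beta_0$ is small enough, the Valence fit has $\hat\rho\to1$ in probability.*

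Case (a) includes the common 75/25 task at every $\beta_0$. Case (b) includes the 60/40 task for $\beta_0\le4.5$ and the 55/45 task for $\beta_0\le11$.

**Theorem 2 (nearly equal arms).** *Let counterfactual information be given, let $p_1+p_2=1$, and fix $\beta_0$ and $B$. Put $C_*=\min(1,\beta_0/4)$ for the Full model and $C_*=0$ for the Valence model. Define two shapes by*

$$a^\pm\propto\big(\rho_\pm(1+C_*),\ 1-C_*,\ \rho_\pm(1-C_*),\ 1+C_*\big),\qquad\rho_\pm=3\pm2\sqrt2 .$$

*For every small enough $\varepsilon>0$ there is a $\delta_0>0$ such that, for $0<\delta<\delta_0$ and for each sign,*

$$\lim_{T\to\infty}\mathbb P\big(|\hat a-a^\pm|<\varepsilon\big)=\tfrac12 .$$

The shape $a^\pm$ has valence ratio $\rho_\pm$ and confirmation index $C_*$. The ratio $\rho_+\approx5.83$ does not depend on $\beta_0$.

## 2 Explaining the symmetry breaking

The mechanism is as follows. Changing one reward from 0 to 1 changes the next Q-value by $\alpha_+(1-Q)+\alpha_-Q$. When rewards have probability near $1/2$, an optimist's $Q$ drifts upward from $1/2$ and a pessimist's drifts downward. In both cases the sensitivity to a single reward falls, by the factor $(1+\rho)^2/(4\rho)$. Either asymmetry thus lets a constant-rate model learn quickly at first and fluctuate less later. We will find that for nearly equal arms the likelihood selects the factor 2, which gives $\rho=3\pm2\sqrt2$.

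### 2.1 The fit to a long session

Here $p_1+p_2$ is arbitrary. Put $\ell=\beta_0\delta$, $\pi=\sigma(\ell)$ and $m=2\pi-1=\tanh(\ell/2)$. Let $\mathbb P^\circ$ be the law of a session played by a *stationary agent*, which chooses arm 1 with probability $\pi$ independently of everything else. Brackets $\langle\cdot\rangle$ denote averages over one trial $(c,r_1,r_2)$ of this agent.

For a shape $a$, let $a_i$ be the random entry that applies to arm $i$ in such a trial. Define

$$\kappa_i=\langle a_i\rangle,\qquad q_i=\frac{\langle a_ir_i\rangle}{\kappa_i},\qquad \xi_i=a_i(r_i-q_i),\qquad \mu_i(s)=q_i+(\tfrac12-q_i)e^{-\kappa_is}.$$

The $\kappa_i$ are bounded below, uniformly in $a$. The curve $\mu_i$ will describe the mean of $Q_i$ at time $t=s/h$. Set $D(s)=\mu_1(s)-\mu_2(s)$, $D_\infty=q_1-q_2$ and

$$V=\int_0^\infty\big\langle(\xi_1e^{-\kappa_1s}-\xi_2e^{-\kappa_2s})^2\big\rangle\,ds=\frac{\langle\xi_1^2\rangle}{2\kappa_1}+\frac{\langle\xi_2^2\rangle}{2\kappa_2}-\frac{2\langle\xi_1\xi_2\rangle}{\kappa_1+\kappa_2}. \tag{3}$$

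The Kullback–Leibler cost of predicting the log-odds $y$ in place of $\ell$ is

$$\Phi(y)=\log(1+e^y)-\log(1+e^\ell)-\pi(y-\ell).$$

It satisfies $\Phi(\ell)=\Phi'(\ell)=0$ and $\Phi''=\sigma'$. When $D_\infty>0$, put $\beta(a)=\ell/D_\infty$ and define a *transient cost* $I$, a *noise cost* $W$, and their product:

$$I(a)=\int_0^\infty\Phi\big(\beta(a)D(s)\big)\,ds,\qquad W(a)=\tfrac12\sigma'(\ell)\,\beta(a)^2\,V,\qquad F=IW. \tag{4}$$

Rescaling $a$ leaves $F$ unchanged, so we may compute $F$ with unnormalized shapes.

Call $a$ *feasible* if $D_\infty\ge\ell/B$. The feasible shapes form a compact set on which $I$ and $W$ are continuous. Both are positive there. For $I$ this follows from $D(0)=0$. For $W$, note that $D_\infty>0$ requires a nonzero $+$ entry and a nonzero $-$ entry, so $0<q_1<1$. Then, for some value of $c$, flipping $r_1$ changes $\xi_1$ and leaves $\xi_2$ unchanged, so $V>0$. Each of our five models contains a shape with $q_i=p_i$, which is feasible.

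Maximizing the likelihood amounts to minimizing

$$\Lambda=\sum_{t<T}\big[\log\sigma(c_t\ell)-\log\sigma(c_ty_t)\big].$$

**Theorem 3.** *Fit one of the five models to the Bayesian agent, using the Factual model if there is no counterfactual information. Let $F_*$ be the minimum of $F$ over the feasible shapes of the model. As $T\to\infty$, $\min\Lambda/\sqrt T\to2\sqrt{F_*}$ in probability. The distance from $(\hat a,\sqrt T\hat h,\hat\beta)$ to the set*

$$\mathcal K=\Big\{\big(a,\sqrt{I(a)/W(a)},\,\beta(a)\big):\ a\text{ a feasible shape of the model with }F(a)=F_*\Big\}$$

*tends to zero in probability.*

*Proof.* The symbol $\gamma$ denotes positive constants. These, and all $O(\cdot)$ and $o(\cdot)$ bounds, are deterministic and uniform in $(a,h,\beta)$. Call an event *typical* if its complement has $\mathbb P^\circ$-probability $O(e^{-T^\gamma})$. Put $\lambda=T^{1/40}$.

*Step 1: reduction to the stationary agent.* We include any unobserved rewards in the session. We have

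$$p^s_{i,t}-p_i=\frac{S_i-p_iN_i+1-2p_i}{N_i+2},$$

and $S_i-p_iN_i$ is a martingale with second moment at most $t$. In every trial, arm $i$ is observed with conditional probability at least $\sigma(-\beta_0)$. By Azuma's inequality, $N_i\ge\gamma t$ except with probability at most $e^{-\gamma t}$. Hence $\mathbb E(\ell_t-\ell)^2=O(1/(t+1))$. The chain rule and $\sigma'\le1/4$ give

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\circ)\le\tfrac18\sum_{t<T}\mathbb E(\ell_t-\ell)^2=O(\log T).$$

By the data-processing inequality, every event $E$ satisfies $\mathbb P(E)\log(1/\mathbb P^\circ(E))\le\mathrm{KL}(\mathbb P\|\mathbb P^\circ)+\log2$. Typical events therefore have $\mathbb P$-probability tending to one. From now on we work under $\mathbb P^\circ$. In Steps 2–4 the parameters are fixed.

*Step 2: removing the choice noise.* We have $\Lambda=G-Z$, where

$$G=\sum_{t<T}\Phi(y_t),\qquad Z=\sum_{t<T}(\mathbf 1_{c_t=1}-\pi)(y_t-\ell).$$

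By Hoeffding's lemma, $\exp\big(\pm\eta Z-\frac{\eta^2}{8}\sum(y_t-\ell)^2\big)$ has mean at most one. Taking $\eta=T^{-1/4}$, we typically have $|Z|\le\frac\eta8\sum(y_t-\ell)^2+\lambda/\eta$. Since $\Phi(y)\ge\gamma(y-\ell)^2$ on $[-B,B]$, typically

$$\Lambda=(1+o(1))\,G+o(\sqrt T). \tag{5}$$

*Step 3: very small and very large rates.* If $h\le T^{-3/5}$, then $|y_t|\le2Bht\le\ell/2$ during the first $\gamma T^{3/5}$ trials. Thus $G\ge\gamma T^{3/5}$.

Now let $h\ge T^{-1/5}$, and suppose that $|y_t-\ell|\le\ell/2$. Then $\beta Q_{1,t}$ and $\beta(1-Q_{2,t})$ are both at least $y_t\ge\ell/2$. The largest rate is at least $h/4$. Take $i=2$ if it is a $+$ rate and $i=1$ otherwise, and take the value of $c_t$ for which it can apply to arm $i$. Flipping $r_{i,t}$ then changes $y_{t+1}$ by at least $h\ell/8$. So one of the eight outcomes of trial $t$ gives $|y_{t+1}-\ell|\ge h\ell/16$.

Since $h\le4$, it follows that, whatever the past, $\max(|y_t-\ell|,|y_{t+1}-\ell|)\ge h\ell/16$ with probability at least $\gamma$. Azuma's inequality, applied along even $t$, shows that typically $G\ge\gamma Th^2\ge\gamma T^{3/5}$.

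*Step 4: intermediate rates.* Let $T^{-3/5}\le h\le T^{-1/5}$. Eq. 1 can be written as

$$Q_{i,t}=q_i+(\tfrac12-q_i)(1-h\kappa_i)^t+n_{i,t},\qquad n_{i,t+1}=(1-h\kappa_i)\,n_{i,t}+h\zeta_{i,t},\qquad n_{i,0}=0.$$

Here $\zeta_{i,t}=\xi_{i,t}-(a_{i,t}-\kappa_i)(Q_{i,t}-q_i)$ is a martingale difference bounded by 2. By Azuma's inequality, typically

$$|n_{i,t}|\le\lambda\sqrt h\quad\text{for all }t\le T\text{ and }i=1,2. \tag{6}$$

Multiply the recursions for $n_i$ and $n_j$, and sum over $t<T$:

$$h(\kappa_i+\kappa_j-h\kappa_i\kappa_j)\sum n_{i,t}n_{j,t}=h^2\sum\zeta_{i,t}\zeta_{j,t}-n_{i,T}n_{j,T}+X_{ij}.$$

The martingale $X_{ij}$ collects the cross terms. If it is stopped when Eq. 6 first fails, its increments are $O(\lambda h^{3/2})$. So typically $X_{ij}=O(\lambda^2h^{3/2}\sqrt T)=o(h^2T)$. The boundary term is $O(\lambda^2h)=o(h^2T)$. By Eq. 6 and Hoeffding's inequality for the independent variables $\xi_{i,t}\xi_{j,t}$, typically

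$$\sum\zeta_{i,t}\zeta_{j,t}=\sum\xi_{i,t}\xi_{j,t}+O\big(1/h+T\lambda\sqrt h\big)=T\big(\langle\xi_i\xi_j\rangle+o(1)\big).$$

With $n_t=n_{1,t}-n_{2,t}$, Eq. 3 now gives $\sum n_t^2=hT(V+o(1))$.

Write $y_t=\bar y_t+\beta n_t$. The mean $\bar y_t$ satisfies $\bar y_t=\beta D_\infty+O(e^{-\gamma ht})$. By Taylor's theorem,

$$\Phi(y_t)=\Phi(\bar y_t)+\beta\Phi'(\bar y_t)\,n_t+\tfrac12\beta^2\sigma'(\beta D_\infty)\,n_t^2+O\big(n_t^2(e^{-\gamma ht}+|n_t|)\big).$$

The remainders sum to $O(\lambda^2+T\lambda^3h^{3/2})=o(hT)$.

Put $\bar G=\sum\Phi(\bar y_t)$. The sum of the linear terms is a combination of the $\zeta_{i,t}$ with deterministic coefficients. By Young's convolution inequality, the squares of these coefficients sum to $O\big(\sum\Phi'(\bar y_t)^2\big)=O(\bar G)$. By Azuma's inequality, the linear terms typically contribute $O(\lambda\sqrt{\bar G})=o(\bar G+hT)$. Together with Eq. 5, this shows that typically

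$$\Lambda=(1+o(1))\,\bar G+hT\Big(\tfrac12\beta^2\sigma'(\beta D_\infty)V+o(1)\Big)+o(\sqrt T). \tag{7}$$

*Step 5: minimization.* Fix $(a,k,\beta)\in\mathcal K$ and set $h=k/\sqrt T$. Dominated convergence gives $h\bar G\to I(a)$. At this comparison point, Eq. 7 gives

$$\Lambda/\sqrt T\to I(a)/k+kW(a)=2\sqrt{F_*}.$$

Choose a $T^{-3}$-net of the model's parameter set that has polynomial size and contains the comparison point. By a union bound, Steps 2–4 typically hold at all net points at once. The derivatives of $Q_{i,t}$ with respect to the rates are bounded by $t$, so $\Lambda$ is $O(T^2)$-Lipschitz. It thus suffices to study the net point nearest to the fit, along an arbitrary sequence of sessions in this typical event.

These net points have $\Lambda\le(2\sqrt{F_*}+o(1))\sqrt T$. By Steps 2 and 3 they lie in the intermediate range. Eq. 7 then gives $\bar G=o(T)$, which forces $\beta D_\infty\to\ell$ because $hT\to\infty$.

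Pass to a subsequence along which the shape and $\beta$ converge. The limiting shape $a$ is feasible, and $\beta\to\beta(a)$. Fatou's lemma gives $\liminf h\bar G\ge I(a)$. With $k=h\sqrt T$, Eq. 7 yields

$$\Lambda/\sqrt T\ge\frac{I(a)-o(1)}{k}+k\big(W(a)-o(1)\big)-o(1).$$

Now $I/k+kW\ge2\sqrt F$, with equality only at $k=\sqrt{I/W}$. Comparison with the upper bound forces $F(a)=F_*$ and $k\to\sqrt{I(a)/W(a)}$. Both claims follow. ∎

### 2.2 Symmetry breaking at a fixed reward gap

We now prove Theorem 1. Let $p_1+p_2=1$. We tilt the mirror-symmetric shape with confirmation index $C$ by an amount $v\in(-1,1)$:

$$a(C,v)=\big((1+v)(1+C),\ (1-v)(1-C),\ (1+v)(1-C),\ (1-v)(1+C)\big).$$

Put

$$A=p_1(1+mC),\qquad A'=p_2(1-mC),\qquad\kappa=A+A',\qquad d=(A-A')/\kappa .$$

We need only consider $0<d<1$. Set $z=dv$ and $x=z^2$, and define $w$ by $1+w=(1-x)/(1-v^2)$. Direct substitution gives

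$$\kappa_{1,2}=\kappa(1\pm z),\qquad q_1=\frac{(1+v)A}{\kappa_1},\qquad q_2=\frac{(1+v)A'}{\kappa_2},\qquad D_\infty=\frac d{1+w}.$$

*The noise cost.* Let $\xi_i^0$ be the value of $\xi_i$ at $v=0$. Then $\xi_{1,2}=\frac{1-v^2}{1\pm z}\,\xi^0_{1,2}$. Given $c$, the variables $\xi_1^0$ and $-\xi_2^0$ are independent and identically distributed. Their unconditional correlation $\omega$ is therefore nonnegative, and it vanishes when $C=0$. Eq. 3 gives

$$\frac{W(C,v)}{W(C,0)}=\frac1{1+\omega}\left[\frac{1+3x}{1-x}+\omega(1-x)\right]\le\frac{1+3x}{1-x}. \tag{8}$$

*The transient cost.* The function $f(s)=1-D(s/\kappa)/D_\infty$ is a combination of $e^{-(1+z)s}$ and $e^{-(1-z)s}$, with $f(0)=1$ and $f'(0)=-(1+w)$. Hence

$$f(s)=e^{-s}\Big(\cosh zs-w\,\frac{\sinh zs}{z}\Big),\qquad\int_0^\infty f^2\,ds=\frac{1-x+(1-w)^2}{4(1-x)}. \tag{9}$$

At $v=0$ this reads $f(s)=e^{-s}$. With $\varphi(u)=\Phi(\ell(1-u))$, we have $I=\kappa^{-1}\int_0^\infty\varphi(f)\,ds$.

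Now choose $v^2=1/(2-d^2)$, so that $w=1$ and $x=d^2/(2-d^2)$. This choice has two useful properties. First, $\int f^2=\frac14=\int(e^{-2s})^2$. Second, $f(s)\le e^{-2s}$, because

$$\big(e^{2s}f\big)'=-e^s(1-x)\,\frac{\sinh zs}{z}\le0 .$$

Let $\psi(u)=\varphi(u)-\frac12\varphi''(0)u^2$. The function $\varphi''(u)=\ell^2\sigma'(\ell(1-u))$ is increasing on $(-\infty,1]$, so $\psi''(u)$ has the sign of $u$ there. As $\psi'(0)=0$, the function $\psi$ is nondecreasing on $(-\infty,1]$. Apply the first property to the quadratic part of $\varphi$ and the second to $\psi$:

$$\int_0^\infty\varphi(f)\,ds\le\int_0^\infty\varphi(e^{-2s})\,ds=\tfrac12\int_0^\infty\varphi(e^{-s})\,ds .$$

The tilt therefore at least halves the transient cost, whatever the value of $\beta_0$. With Eq. 8 we obtain

$$\frac{F(C,v)}{F(C,0)}\le\frac{1+d^2}{2(1-d^2)}. \tag{10}$$

The right side is below 1 exactly when $d<1/\sqrt3$, that is, when $A/A'<2+\sqrt3$. The tilted shape has $\beta(a)=2\ell/d$, so it is feasible whenever $d\ge\delta$.

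*Case (a).* The only symmetric Valence shape has $C=0$. For it, $d=\delta$ and $A/A'=p_1/p_2$. By Eq. 10 it is not a minimizer.

*Case (b).* Suppose that a feasible $a(C,0)$ is a minimizer. Up to a factor independent of $C$, the value $F(C,0)$ equals $\langle(\xi_1^0-\xi_2^0)^2\rangle/(\kappa d)^2$. The variable $r_1-r_2$ has variance $2p_1p_2$, and its covariance with $\xi_1^0-\xi_2^0$ is $2AA'/\kappa=\kappa(1-d^2)/2$. The Cauchy–Schwarz inequality gives

$$\frac{\langle(\xi_1^0-\xi_2^0)^2\rangle}{(\kappa d)^2}\ge\frac{(1-d^2)^2}{8p_1p_2\,d^2},$$

with equality at $C=0$. The right side is strictly decreasing in $d$, so a minimizer must have $d\ge\delta$. Its tilt is thus feasible. Moreover,

$$\frac A{A'}\le\frac{p_1}{p_2}\cdot\frac{1+m}{1-m}=\frac{p_1}{p_2}\,e^{\beta_0\delta}<2+\sqrt3 .$$

Eq. 10 now contradicts minimality.

In both cases the minimizers form a compact set that contains no fixed point of $\mathcal M$. Theorem 3 and Eq. 2 give the stated conclusions.

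*Near-sharpness.* Let $p_1=0.8$, $C=0$ and $B=3\beta_0$. Feasibility means $w\le2$. This defines a compact interval of $v$ inside $(-1,1)$ that does not depend on $\beta_0$. We have

$$\varphi(u)/\ell^2=u^2\int_0^1(1-\tau)\,\sigma'\big(\ell(1-\tau u)\big)\,d\tau,$$

and $f$ decays exponentially together with its derivatives in $v$. So $\Gamma=F(0,v)/F(0,0)$ is smooth in $(v,\ell)$, including at $\ell=0$. It is even in $v$ and equals 1 at $v=0$. Hence $(\Gamma-1)/x$ extends continuously to $v=0$, and it suffices to show that it is positive at $\ell=0$. There, Eqs. 8 and 9 give

$$\Gamma-1=\frac{(1-w)^2(1+3x)-(1-x)(1-5x)}{2(1-x)^2},\qquad 1-w=\frac{9-41x}{9-25x}.$$

The numerator is positive for $x>1/5$. For $0\le x\le1/5$, multiplying it by $(9-25x)^2/x$ gives

$$441-4263x+11043x^2-3125x^3\ \ge\ 441-4263x+10418x^2\ >\ 0,$$

since $4263^2<4\cdot441\cdot10418$. So $v=0$ is the unique minimizer for small $\beta_0$, and Theorem 3 gives $\hat\rho\to1$. ∎

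### 2.3 The exact solution for nearly equal arms

To prove Theorem 2 we need the global minimizers. Fix $p\in(0,1)$, write $\bar p=1-p$, and let $p_{1,2}=p\pm\delta/2$ with $\delta\to0$.

The quantities $q_1,\kappa_1$ are smooth functions of $(a,\delta)$, and $q_2,\kappa_2$ are the same functions evaluated at $-\delta$. Hence $D(s)/\delta\to g(s)$ and $D_\infty/\delta\to g_\infty$ for some limits $g$ and $g_\infty$, and $D(s)-D_\infty=O(\delta e^{-\gamma s})$. All three statements are uniform over shapes.

If both $+$ entries or both $-$ entries vanish, then $g_\infty=0$. Every other shape is proportional to

$$\big(\rho(1+e_+),\ 1-e_-,\ \rho(1-e_+),\ 1+e_-\big),\qquad\rho>0,\quad e_\pm\in[-1,1].$$

We use this normalization and put

$$\kappa=p\rho+\bar p,\qquad P_+=1+\beta_0pe_+,\qquad P_-=1+\beta_0\bar pe_-,\qquad R=\bar pP_++pP_- .$$

The mean curves start at $1/2$ and solve

$$\mu_{1,2}'=p_{1,2}\,\rho\,(1\pm me_+)(1-\mu_{1,2})-(1-p_{1,2})(1\mp me_-)\,\mu_{1,2}.$$

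Subtract the two equations, divide by $\delta$, and use $m/\delta\to\beta_0/2$. This gives

$$g'=-\kappa g+\rho P_+(1-\mu)+P_-\mu,\qquad g(0)=0,$$

where $\mu$ relaxes at rate $\kappa$ from $1/2$ to $p\rho/\kappa$. The forcing term thus relaxes at rate $\kappa$ from $(\rho P_++P_-)/2$ to $\rho R/\kappa$. It follows that $g_\infty=\rho R/\kappa^2$ and, when $R>0$,

$$1-\frac{g(s)}{g_\infty}=(1-w\kappa s)\,e^{-\kappa s},\qquad\text{where now}\quad 1+w=\frac{\kappa\,(\rho P_++P_-)}{2\rho R}. \tag{11}$$

Since $\sigma'(0)=1/4$, we get $I/\delta^2\to\beta_0^2\,[1+(1-w)^2]/(32\kappa)$.

At $\delta=0$ the choice $c$ is a fair sign, and

$$\xi_1-\xi_2=\frac\rho\kappa\big[r_1-r_2+c\,(Y_1+Y_2)\big],\qquad Y_i=\bar pe_+r_i+pe_-(1-r_i).$$

The square bracket has mean square $2p\bar pH$, where

$$H=1+2p\bar p\,(e_++e_-)^2+(\bar pe_+-pe_-)^2 .$$

Thus $V\to p\bar p\rho^2H/\kappa^3$ and $W\to\beta_0^2\,p\bar p\,\kappa H/(8R^2)$. Multiplying the two costs, we obtain

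$$\frac F{\delta^2}\ \longrightarrow\ F_0=\frac{\beta_0^4\,p\bar p}{256}\,\big[1+(1-w)^2\big]\,\frac H{R^2}. \tag{12}$$

The convergence is uniform on the compact set $\{g_\infty\ge\beta_0/(2B)\}$, which contains all feasible shapes once $\delta$ is small. Conversely, any shape with $g_\infty>\beta_0/B$ is feasible for small $\delta$. This gives the following principle.

> $(*)$ Suppose that the minimum of $F_0$ over the model's shapes with $g_\infty>0$ is attained at a shape with $g_\infty>\beta_0/B$. Then every limit point, as $\delta\to0$, of feasible minimizers of $F$ is a minimizer of $F_0$.

The minimization in Eq. 12 separates. The factor $H/R^2$ depends only on $e_\pm$, which leaves $\rho$ free to make $w=1$.

*Proof of Theorem 2.* Take $p=1/2$ and put $e=(e_++e_-)/2$. Then

$$\frac H{R^2}=\frac{1+2e^2+(e_+-e_-)^2/4}{(1+\beta_0e/2)^2}.$$

A minimum requires $e_+=e_-$. On the region $R>0$, the derivative in $e$ then has the sign of $4e-\beta_0$. So in the Full model the unique minimizer is $e_\pm=\min(1,\beta_0/4)$. In the Valence model $e_\pm=0$ by definition.

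In both models $P_+=P_-=R$, and Eq. 11 becomes $1+w=(1+\rho)^2/(4\rho)$. Hence $w=1$ exactly when $\rho^2-6\rho+1=0$. The minimizers of $F_0$ are therefore $a^+$ and $a^-$. They have $g_\infty=R/2\ge1/2>\beta_0/B$, so $(*)$ applies. By Theorem 3, for small $\delta$ the fit lies within $\varepsilon$ of one of them with probability tending to one. Since $\mathcal Ma^+=a^-$, Eq. 2 divides this probability equally. ∎

### 2.4 Tasks without counterfactual information

The mirror symmetry is absent when only the chosen arm is observed, but Eq. 12 still applies. Our agent still takes a softmax of its posterior means and does not plan its exploration.

**Theorem 4.** *Fit the Factual model in a task without counterfactual information. Fix $p=(p_1+p_2)/2$ and $\beta_0$, and fix $B$ large enough in terms of these. For every $\varepsilon>0$ and all small enough $\delta>0$, with probability tending to one as $T\to\infty$, the ratio $\hat\alpha^c_+/\hat\alpha^c_-$ lies within $\varepsilon$ of a positive root of*

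$$p\,(1+\beta_0p)\,\rho^2-3\rho+\bar p\,(1-\beta_0\bar p)=0. \tag{13}$$

*If $p>\frac12+\frac1{\beta_0}$, every positive root is below 1. If $p<\frac12+\frac1{\beta_0}$ and $\beta_0\bar p\ge1$, there is exactly one positive root, and it is above 1. For $\beta_0\ge4$, the condition $\beta_0\bar p\ge1$ follows from $p<\frac12+\frac1{\beta_0}$.*

*Proof.* The Factual model has $e_+=1$ and $e_-=-1$, so $R=1$ and $H=2$. By Eq. 11, the condition $w=1$ is Eq. 13. Since $\bar pP_++pP_-=1$, the discriminant $9-4(\bar pP_+)(pP_-)$ is at least 8. The larger root is positive, and the positive roots are exactly the minimizers of $F_0$. Take $B>\beta_0\kappa^2/\rho$, evaluated at the larger root. Then $(*)$ and Theorem 3 give the first claim.

At $\rho=1$, the left side of Eq. 13 equals $\beta_0(2p-1)-2$. If this is positive, the roots lie on the same side of 1. In that case $p>1/2$, so their product $\bar pP_-/(pP_+)$ is below 1, and both roots are below 1. If it is negative, then 1 lies between the roots. The smaller root is then nonpositive when $\beta_0\bar p\ge1$. ∎

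## 3 Consequences for behavioral studies

### 3.1 Comparing models and subjects

Penalizing complexity does not remove the asymmetry. Under the hypotheses of Theorem 1, the value $F_*$ is strictly smaller for Valence than for Const. in case (a), and for Full than for Conf. in case (b). By Theorem 3, the gain in log-likelihood is of order $\sqrt T$. The BIC penalty is only of order $\log T$, so BIC prefers the larger model with probability tending to one.

Including the Bayesian model in the comparison does resolve the problem. Its value of $\Lambda$ is $\log(d\mathbb P^\circ/d\mathbb P)$, which by Markov's inequality is at most $\log T$ with probability at least $1-1/T$. It therefore beats the fitted Q-learning models by order $\sqrt T$.

The symmetry breaking also creates apparent individual differences. In the setting of Theorem 2, identical agents fall into two well-separated clusters. The average of $a^+$ and $a^-$ is proportional to $(1+C_*,\,1-C_*,\,1-C_*,\,1+C_*)$, which for the Full model is a pure confirmation pattern. Yet a vanishing fraction of the individual fits lies near this average. The shapes $a^\pm$ themselves satisfy both inequalities of confirmation bias exactly when $1+C_*>\rho_+(1-C_*)$, that is, when $\beta_0>2\sqrt2$.

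### 3.2 Possible empirical checks

The theorems give two signatures of the artifact in long sessions. The first concerns session length. By Theorem 3, the overall size of the fitted rates shrinks like $T^{-1/2}$. Fitting longer and longer initial segments of one session tests for this.

The second concerns the richness of the environment. For $\beta_0=5$, Eq. 13 gives limiting ratios $\alpha^c_+/\alpha^c_-$ of about $5.95$, $1.94$ and $0.86$ at $p=0.25$, $0.5$ and $0.75$. A single unchanging agent thus looks optimistic in a poor environment and pessimistic in a rich one. The same pattern is known to improve the rewards of constant-rate learners (Cazé and van der Meer, 2013; Hoxha, Sperber and Palminteri, 2024). Finding it in fitted parameters would not, by itself, show that subjects adapt their bias.

## 4 Discussion

We have shown that a symmetric agent in a symmetric task can receive an asymmetric fit, however long the session. The closest earlier work is that of Godara (2025), who found spurious biases in fits to Bayesian agents, and Katahira (2018), who related them to choice autocorrelation. Cecchi and Palminteri report that biases persist in human data once decreasing learning rates are allowed. Our theorems concern the constant-rate estimator and are compatible with that finding.

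Several ingredients are classical. Misspecified maximum likelihood seeks the model that is closest in Kullback–Leibler divergence (White, 1982), and inference can fail to settle when that model is not unique (Berk, 1966). Splitting a small-gain recursion into a mean curve and fluctuations is standard (Benveniste, Métivier and Priouret, 1990). Steady-state Q-values under asymmetric updating appear in Cazé and van der Meer (2013) and Lefebvre, Summerfield and Bogacz (2022). In our problem the divergence per trial can be driven to zero along every feasible shape, so the shape is decided by the term of order $\sqrt T$ in Theorem 3.

The proof uses the Bayesian agent only through its symmetry and the bound $\mathrm{KL}(\mathbb P\|\mathbb P^\circ)=O(\log T)$. The same limits therefore hold for the stationary agent, whose choices are independent and whose switching rate is constant. For unequal arms and long sessions, spurious biases thus need neither choice autocorrelation nor a falling switching rate.

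Theorems 1–4 are asymptotic. They assume unequal arms, initial values $1/2$ and a fixed bound on $\beta$, and in Theorems 2 and 4 the limit $T\to\infty$ is taken before $\delta\to0$. They do not quantify the effect in blocks of a few dozen trials. The exact boundary of the symmetry-broken region for the Full model also remains open.
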